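\documentclass[12pt]{article}

\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\prob}{P}
\DeclareMathOperator{\LP}{LP}
\DeclareMathOperator{\Best}{Best}
\DeclareMathOperator{\Test}{Test}
\DeclareMathOperator{\Visit}{Visit}
\newcommand{\ind}{\hspace{\algorithmicindent}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{\Large Exact MAP Inference with Few Confounding Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\frenchspacing
\maketitle

\begin{abstract}
MAP inference asks for a most probable configuration of a graphical model. It is NP-hard, but Lindgren, Dimakis, and Klivans showed that it takes polynomial time when the LP relaxation has polynomially many confounding vertices, the fractional vertices that score at least as well as the MAP configuration. Their condition is restrictive because separate local failures of the relaxation multiply the count. For binary pairwise models, we prove that it suffices to count the confounding vertices that are fractional on a single connected set and equal the MAP configuration everywhere else. Our bound on the number of LP calls is never larger than theirs and can be exponentially smaller. If only the confounding vertices adjacent to the MAP configuration are polynomial in number, we obtain quasi-polynomial time. We also show that the polynomial-time result extends neither to general 0-1 programs nor to models with three labels, unless $\mathrm P=\mathrm{NP}$.
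\end{abstract}

\section{Introduction}

A binary pairwise graphical model, or Ising model, on a graph $G=(V,E)$ with $V=\{1,\dots,n\}$ is a distribution on $\{0,1\}^V$ of the form
\[
\prob(X=x)\propto\exp\Big(\sum_{i\in V}\theta_ix_i+\sum_{ij\in E}W_{ij}x_ix_j\Big).
\]
We take the weights to be rational and omit edges of weight zero. The MAP problem is to find a configuration of largest probability. We write $x^*$ for the MAP configuration, choosing the lexicographically smallest if there are several.

The problem is NP-hard, and a standard approach starts from its LP relaxation over the \textit{local polytope}:
\begin{equation}\label{lp}
\begin{aligned}
\max_{q}\quad&\sum_{i\in V}\theta_iq_i+\sum_{ij\in E}W_{ij}q_{ij}\\
\text{s.t.}\quad&0\le q_i\le1&&\forall i\in V\\
&\max\{0,q_i+q_j-1\}\le q_{ij}\le\min\{q_i,q_j\}&&\forall ij\in E.
\end{aligned}
\end{equation}

Lindgren, Dimakis, and Klivans \cite{ldk} related the cost of exact inference to the vertices of this polytope. A fractional vertex is \textit{confounding} if its objective value is at least that of $x^*$.\footnote{The definition in the arXiv version of \cite{ldk} uses strict inequality. Ties have to be counted in their theorem as well: under a zero objective no vertex exceeds the optimum, yet finding a feasible 0-1 point is NP-hard. The two counts agree for generic weights.} Let $M$ be the number of confounding vertices, where vertices with the same singleton marginals are counted once. They proved that branch-and-bound needs at most $2M$ LP calls after the root, and their proof applies to every 0-1 program.

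The number $M$ grows quickly with the size of the model. If the relaxation fails in $m$ well-separated places, then each nonempty subset of these places gives a confounding vertex, so $M\ge2^m-1$. We would like a condition that counts such failures one at a time.

\begin{definition}
For $D\subseteq V$, let $q^D$ be the best feasible point of \eqref{lp} with $q_i=\frac12$ for $i\in D$ and $q_i=x_i^*$ for $i\notin D$. A \textbf{confounding cluster} is a set $D$, connected in $G$, for which $q^D$ is a confounding vertex. Let $N$ be the number of confounding clusters, and let $A$ be the number of them for which $q^D$ is adjacent to $x^*$ on the polytope.
\end{definition}

Clearly $A\le N\le M$. Clusters can be large, and they can overlap or contain each other. They are also defined in terms of $x^*$, which an algorithm does not know. Our main result is that MAP inference nevertheless takes time polynomial in $N$ and the input size.

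\textbf{Our contributions:}
\begin{itemize}
\item We find a MAP configuration of any binary pairwise model, and prove it optimal, with at most $2\min\{M,nN\}$ LP calls after the root (Theorem \ref{main}). No assumption is made on the graph, the weights, or the sizes of the clusters.

\item Passing from $M$ to $N$ discards the vertices that differ from $x^*$ in several separate places and those that contradict $x^*$ in an integral coordinate. Unless $\mathrm P=\mathrm{NP}$, neither kind can be discarded in the full generality of \cite{ldk} (Theorem \ref{hard}).

\item We give a second algorithm that makes $n^{O(\log(A+2))}$ LP calls (Theorem \ref{neighbors}). Thus MAP inference takes quasi-polynomial time whenever the single vertex $x^*$ has polynomially many confounding neighbors.

\item We give a random grid model with $\mathbb E N\le n$ and $M=2^{\Omega(n)}$. We also construct models with $N\le n^2$ whose LP solution is entirely fractional, whose treewidth is linear, and for which every branch-and-bound tree has size $2^{\Omega(n/\log n)}$ (Section \ref{examples}).
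\end{itemize}

\section{Background and Related Work}

Counting confounding vertices goes back to work of Dimakis, Gohari, and Wainwright on LP decoding \cite{dgw}. The closest result to ours is that of \cite{ldk}, and we know of no later weakening of its hypothesis.

Other guarantees use different parameters. The LP relaxation recovers the solution on stable blocks of Potts models \cite{lang}. Branch-and-bound is polynomial on random packing programs with a fixed number of constraints \cite{ddm}. For half-integral relaxations there are branching algorithms whose running time is exponential only in the additive integrality gap \cite{lokshtanov,iwy,ddms}. Separate failures of the relaxation add up in the gap, so these last bounds also grow exponentially with their number. Indeed, branching on variables needs exponentially many nodes for vertex cover on disjoint triangles (see \cite{ddms}).

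The vertices of the local polytope are half-integral \cite{padberg}. The relaxation is also \textit{persistent}: the integral coordinates of an optimal solution extend to a MAP configuration \cite{nt,hhs}. We use Kolmogorov's treatment of persistency through bisubmodular functions \cite{kolmogorov}. Lemma \ref{persist} below is a variant of the standard argument, and a relative of its second part appears in \cite{ddms}. The solver of \cite{haller} restricts combinatorial search to the region that the LP leaves unresolved, which helps when that region is small.

Our first algorithm is a form of best-first AND/OR search with caching, known as AO$^*$ \cite{nilsson}. Marinescu and Dechter developed this method for graphical models and 0-1 programs \cite{md07,md09}. Expanding all open subproblems of the current solution at once is an idea from \cite{hz}. What we add is the analysis: with persistency and a fixed variable order, the search is bounded by the number of confounding clusters. Our second algorithm combines probing \cite{bht,rother} with the worst-case boundary criterion for partial optimality of \cite{swoboda}. The first hardness reduction adapts the graph of Khachiyan et al.\ \cite{khachiyan}, which \cite{ldk} also uses for a different purpose.

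\section{Provable MAP Inference}

We work in the coordinates $y_i=2q_i-1$, and from now on write $x^*$ in these coordinates too. Given the singleton marginals, the best $q_{ij}$ is its upper bound if $W_{ij}>0$ and its lower bound if $W_{ij}<0$. We identify $y$ with the resulting point of the polytope. Up to an additive constant, \eqref{lp} becomes the minimization over $[-1,1]^V$ of
\begin{equation}\label{energy}
f_0(y)=\sum_{ij\in E}w_{ij}\,|y_i-\sigma_{ij}y_j|-\sum_{i\in V}h_iy_i,
\end{equation}
where $w_{ij}=|W_{ij}|/4$, $\sigma_{ij}$ is the sign of $W_{ij}$, and $h_i=\theta_i/2+\sum_jW_{ij}/4$. By half-integrality we only need vectors in $\{-1,0,1\}^V$, which we call \textit{points}. The fractional nodes of a point $y$ form its zero set $Z(y)$.

To break ties, scale the weights so that $w$ and $h$ are integers and put
\[
f(y)=f_0(y)+\sum_{i\in V}3^{-i}y_i .
\]
At two distinct points, the added terms differ by a nonzero amount of absolute value less than $1$. So $f$ takes distinct values at distinct points, and $f(y)<f(z)$ implies $f_0(y)\le f_0(z)$. The best integral point for $f$ is $x^*$.

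We write $p\preceq y$, and say that $y$ \textit{extends} $p$, if $y_i=p_i$ whenever $p_i\ne0$. Two points are \textit{compatible} if they have opposite signs at no node. The point $y\setminus S$ is $y$ with its coordinates in $S$ set to zero, so $x^*\setminus D$ represents $q^D$. Let $\LP(p)$ be the extension of $p$ that minimizes $f$. Computing it is one LP call on a face of the local polytope.

\begin{definition}
A \textit{piece} of a point $y$ is a pair $s=(C,\beta)$, where $C$ is a connected component of $G[Z(y)]$ and $\beta$ is the restriction of $y$ to the set $\partial C$ of outside neighbors of $C$. The function $f_s$ on $\{-1,0,1\}^C$ is the sum of the terms of $f$ that involve a node of $C$, with $\partial C$ set to $\beta$.
\end{definition}

No edge joins two pieces of a point $p$. Hence, over all $y\succeq p$,
\begin{equation}\label{split}
f(y)=\text{constant}+\sum_{s=(C,\beta)\text{ a piece of }p}f_s(y_C).
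\end{equation}
In particular, if $s$ is a piece of some $\LP(p)$, then $0$ is the unique minimizer of $f_s$.

Algorithm \ref{alg-main} branches on pieces and stores the results in a table. To branch on $s=(C,\beta)$, it takes the smallest node $j=\min C$ and, for $a=\pm1$, stores the minimizer $u^{s,a}$ of $f_s$ subject to $u_j=a$. The components of the zero set of $u^{s,a}$, with boundary values read from $u^{s,a}$ and $\beta$, are the \textit{$a$-children} of $s$. In each round the algorithm assembles the best point that the table allows and branches on all of its pieces. By \eqref{split}, two LP calls suffice for a whole round.

\begin{algorithm}[ht]
\begin{algorithmic}
\STATE Input: a binary pairwise model
\STATE
\STATE def $\Best(s)$:
\STATE\ind if $s$ is not in the table, return the zero vector
\STATE\ind for $a=\pm1$: $z^a\gets u^{s,a}$ with $\Best(s')$ written on each $a$-child $s'$ of $s$
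\STATE\ind return whichever of $z^{1},z^{-1}$ has the smaller value of $f_s$
\STATE
\STATE $r\gets\LP(0)$, and start with an empty table
\LOOP
  \STATE $y\gets r$ with $\Best(s)$ written on each piece $s$ of $r$
  \STATE if $y$ is integral, return $y$
  \FOR{$a=\pm1$}
    \STATE $p\gets y$ with coordinate $\min C$ set to $a$ for each piece $(C,\beta)$ of $y$
    \STATE $v\gets\LP(p)$
    \STATE store $u^{s,a}\gets v_C$ for each piece $s=(C,\beta)$ of $y$
  \ENDFOR
\ENDLOOP
\end{algorithmic}
\caption{Branching on Pieces}
\label{alg-main}
\end{algorithm}

\begin{theorem}\label{main}
Consider a binary pairwise model on $n$ nodes with $M$ confounding vertices and $N$ confounding clusters. Algorithm \ref{alg-main} returns $x^*$ after at most $1+2\min\{M,nN\}$ calls to an LP solver. Its running time is polynomial in $N$ and the input size.
\end{theorem}

The algorithm does not need to know $N$, and it cannot tell which pieces lie in confounding clusters. Nor do we assume anything about the clusters of the subproblems that arise after a wrong branching decision. We show that in every round at least one piece belongs to a fixed list of at most $nN$ pieces.

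The argument also covers higher-order binary models under generalized roof duality \cite{kolmogorov}. Let $y\sqcap z$ equal $y$ where $y$ and $z$ agree and zero elsewhere, and let $y\sqcup z$ be the coordinatewise sign of $y+z$. A function $f$ on points is \textit{bisubmodular} if
\begin{equation}\label{bisub}
f(y\sqcap z)+f(y\sqcup z)\le f(y)+f(z)\qquad\text{for all }y,z.
\end{equation}

\begin{corollary}\label{higher}
Let $f_0$ be an integer-valued bisubmodular function that is a sum of terms, each depending on a clique of $G$. Let $x^*$ be the lexicographically smallest minimizer of $f_0$ over $\{\pm1\}^V$, and let $N$ count the nonempty connected sets $D$ with $f_0(x^*\setminus D)\le f_0(x^*)$. Then Algorithm \ref{alg-main} finds $x^*$ with at most $1+2nN$ bisubmodular minimizations.
\end{corollary}

\subsection{Proof of Theorem \ref{main}}

Unfolding the recursion in $\Best$ shows that each piece $s$ of the current point $y$ is the end of a \textit{chain} $s_0,\dots,s_t=s$. Here $s_0$ is a piece of $r$, and $s_{\ell+1}$ is an $a_\ell$-child of $s_\ell$, where $a_\ell$ is the sign selected by $\Best(s_\ell)$. The last piece $s$ is not yet in the table. It enters the table in this round, so \textit{no piece is a piece of $y$ in two different rounds}.

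We use four lemmas. The first two concern the relaxation.

\begin{lemma}\label{persist}
Let $p$ be a point.
\begin{itemize}
\item[(a)] If $x$ is the best integral extension of $p$, then $f(y\sqcap x)\le f(y)$ for every $y\succeq p$. In particular $\LP(p)\preceq x$.
\item[(b)] If $p'\succeq p$ is compatible with $\LP(p)$, then $\LP(p')\succeq\LP(p)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{vertex}
Suppose every piece $s=(C,\beta)$ of a point $y$ has $f_s(0)<f_s(\tau)$ for all $\tau\in\{\pm1\}^C$. Then $y$ is a vertex of the local polytope. In particular, a connected set $D$ with $f(x^*\setminus D)<f(x^*)$ is a confounding cluster.
\end{lemma}

The other two are invariants of the algorithm.

\begin{lemma}\label{lower}
In every round, $f(y)\le f(x^*)$.
\end{lemma}

For $j\in D\subseteq V$, define the point $p^{D,j}$ by
\[
p^{D,j}_i=\begin{cases}
x_i^*&\text{if }i\notin D,\\
-x_i^*&\text{if }i\in D\text{ and }i<j,\\
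0&\text{if }i\in D\text{ and }i\ge j.
\end{cases}
\]

\begin{lemma}\label{determined}
In any round, let $D$ be a connected component of $\{i:y_i\ne x_i^*\}$, let $s=(C,\beta)$ be a piece of $y$ with $C\subseteq D$, and let $j=\min C$. Then $s$ is the piece of $\LP(p^{D,j})$ that contains $j$. Thus $s$ is determined by $D$ and $j$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
If $y$ is integral, then $y=x^*$ by Lemma \ref{lower}. Consider a round in which $y$ is fractional, so that $f(y)<f(x^*)$. For each component $D$ of $\{i:y_i\ne x^*_i\}$, let $y^D$ equal $y$ on $D$ and $x^*$ elsewhere. No edge joins two components, so
\[
f(y)-f(x^*)=\sum_D\big(f(y^D)-f(x^*)\big).
\]
Choose $D$ with $f(y^D)<f(x^*)$. Since $y^D\sqcap x^*=x^*\setminus D$, Lemma \ref{persist}(a) gives
\[
f(x^*\setminus D)\le f(y^D)<f(x^*).
\]
By Lemma \ref{vertex}, $D$ is a confounding cluster. The point $y^D$ is better than $x^*$, so it is fractional. Hence $D$ contains a zero of $y$, and therefore the whole set $C$ of some piece $s$ of $y$.

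Charge the round to the pair $(D,\min C)$. This pair determines $s$ by Lemma \ref{determined}, and $s$ occurs in only one round. So no pair is charged twice, and there are at most $nN$ rounds with $y$ fractional.

For the bound by $M$, note that the pieces of $y^D$ are pieces of $y$. Each of them ends a chain and so is a piece of an LP solution. By Lemma \ref{vertex}, $y^D$ is a vertex, and it is confounding. These vertices differ from round to round because their pieces do.

Each fractional round makes two LP calls and adds at most $n$ pieces to the table. Children are smaller than their parents, so in each round $\Best$ can be evaluated once per table entry in order of size. This gives the running time.
\end{proof}

\begin{proof}[Proof of Lemma \ref{persist}]
We first recall why $f$ satisfies \eqref{bisub}. Put $t=y+z$. Each coordinate of $y\sqcap z$ and of $y\sqcup z$ is an odd nondecreasing function of the same coordinate of $t$, and $(y\sqcap z)+(y\sqcup z)=t$. So linear terms satisfy \eqref{bisub} with equality. An edge contributes $w_{ij}|t_i-\sigma_{ij}t_j|$ to the left side, which by the triangle inequality is at most its contribution to the right side.

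(a) Let $u=y\sqcup x$. Checking the cases $y_i\in\{0,x_i,-x_i\}$ shows that $u\sqcap y=y\sqcap x$ and that $u\sqcup y$ is an integral extension of $y$, hence of $p$. Adding \eqref{bisub} for the pairs $(y,x)$ and $(u,y)$ gives
\[
2f(y\sqcap x)+f(u\sqcup y)\le2f(y)+f(x).
\]
Since $f(u\sqcup y)\ge f(x)$, the inequality follows. For $y=\LP(p)$, the point $y\sqcap x$ also extends $p$, so it equals $y$ by uniqueness.

(b) Let $v=\LP(p)$ and $v'=\LP(p')$. Compatibility gives $v\sqcup v'\succeq p'$, so $f(v\sqcup v')\ge f(v')$. By \eqref{bisub}, $f(v\sqcap v')\le f(v)$. As $v\sqcap v'\succeq p$, we get $v\sqcap v'=v$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{vertex}]
We use the characterization in \cite[Section 4]{ldk}: a half-integral feasible point is a vertex if and only if every component of its fractional nodes contains a cycle with an odd number of edges having $q_{ij}=0$. For our points these are the edges with $\sigma_{ij}=-1$. Such a cycle is called \textit{frustrated}.

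Suppose $C$ has no frustrated cycle. Then some $\tau\in\{\pm1\}^C$ has $\tau_i=\sigma_{ij}\tau_j$ on all edges inside $C$. The terms of these edges vanish at $0$ and at $\pm\tau$. All other terms of $f_s$ are affine, because $|y_i-c|=1-cy_i$ for $c=\pm1$. So $f_s(0)=\frac12(f_s(\tau)+f_s(-\tau))$, contrary to the hypothesis.

For the last claim, the only piece $s$ of $x^*\setminus D$ has $f_s(0)<f_s(x^*_D)\le f_s(\tau)$ for all integral $\tau$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lower}]
Let $s=(C,\beta)$ be a piece of $r$ or a child of a stored piece, and suppose that $\beta$ agrees with $x^*$. We show by induction on $|C|$ that $f_s(\Best(s))\le f_s(x_C^*)$.

If $s$ is not in the table, this holds because $0$ minimizes $f_s$. Otherwise let $j=\min C$ and $a=x_j^*$. The vector $u^{s,a}$ is the restriction to $C$ of $\LP(x^*\setminus(C\setminus\{j\}))$, so $u^{s,a}\preceq x_C^*$ by Lemma \ref{persist}(a). The boundary values of every $a$-child therefore agree with $x^*$, and writing $x^*$ on these children turns $u^{s,a}$ into $x_C^*$. By induction and \eqref{split}, $f_s(z^a)\le f_s(x_C^*)$, which proves the claim.

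Finally $r\preceq x^*$, so the claim applies to all pieces of $r$. Sum it using \eqref{split}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{determined}]
Let $s_0,\dots,s_t=s$ be the chain of $s$, with node sets $C_\ell$, and put $j_\ell=\min C_\ell$. Since $C_{\ell+1}\subseteq C_\ell\setminus\{j_\ell\}$, we have $j_0<\dots<j_t=j$. Let $d_\ell$ be the point with values $a_0,\dots,a_{\ell-1}$ at $j_0,\dots,j_{\ell-1}$ and zero elsewhere. Let $r_0=r$, and obtain $r_{\ell+1}$ from $r_\ell$ by writing $u^{s_\ell,a_\ell}$ on $C_\ell$. Then $s_\ell$ is a piece of $r_\ell$, and $d_\ell\preceq r_\ell\preceq y$.

We claim that $\LP(d_\ell)=r_\ell$. This is clear for $\ell=0$, so assume it for $\ell$. The point $d_{\ell+1}$ is compatible with $r_\ell$, so $\LP(d_{\ell+1})\succeq r_\ell$ by Lemma \ref{persist}(b). Hence $\LP(d_{\ell+1})$ is the best extension of $r_\ell$ with value $a_\ell$ at $j_\ell$. By \eqref{split}, this is $r_{\ell+1}$.

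Now let $p=x^*\setminus D$ with the values $-x_i^*$ added for $i\in D$, $i<j$, that is, $p=p^{D,j}$. Let $\tilde p$ equal $p$ on $D$ and $y$ outside $D$. On $D$, every $y_i$ is $0$ or $-x_i^*$. So $\tilde p$ is compatible with $y$, and hence with $r_t$. Moreover $\tilde p$ agrees with $y$ at every node $i<j$ with $y_i\ne0$, so $\tilde p\succeq d_t$. Lemma \ref{persist}(b) gives $\LP(\tilde p)\succeq r_t$. In particular $\LP(\tilde p)$ equals $\beta$ on $\partial C$. The point $\tilde p$ is zero on $C$, and $0$ is the unique minimizer of $f_s$, so $\LP(\tilde p)$ is zero on $C$. Thus $s$ is a piece of $\LP(\tilde p)$.

It remains to compare $\tilde p$ with $p$. They agree on $D$, and both equal $x^*$ on $\partial D$. Once $\partial D$ is fixed, the minimization over $D$ does not depend on the other nodes. So $\LP(p)$ and $\LP(\tilde p)$ agree on $D\cup\partial D$, which contains $C\cup\partial C$. Hence $s$ is a piece of $\LP(p)$.
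\end{proof}

Lemma \ref{vertex} served only to identify points with vertices. The rest of the proof of the bound $nN$ uses \eqref{bisub}, the distinctness of the values of $f$, and the fact that no term involves two nonadjacent nodes. This proves Corollary \ref{higher} as well.

\subsection{General Integer Programs and Larger Alphabets}

The theorem of \cite{ldk} holds for every 0-1 program, so it is natural to ask whether Theorem \ref{main} does. Call two variables of a program adjacent if they occur in a common constraint.

\begin{theorem}\label{hard}
Unless $\mathrm P=\mathrm{NP}$, there is no exact algorithm of either of the following kinds.
\begin{itemize}
\item[(a)] An algorithm for 0-1 linear programs that is polynomial in the input size and in the number of confounding vertices that differ from the optimum on a connected set of variables.
\item[(b)] An algorithm for MAP inference in pairwise models with three labels that is polynomial in the input size and in the number of confounding vertices of the local polytope that agree with the optimum in all their integral coordinates.
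\end{itemize}
\end{theorem}

\begin{proof}
In each case we reduce from an NP-complete problem, in such a way that on no-instances the optimum is unique and the count is polynomial. We can then run the algorithm for a polynomial number of steps. If it finishes, its output decides the instance. If it does not, the answer is yes.

(a) Take a CNF formula with $k$ variables and $m$ clauses. Following \cite{khachiyan}, we build a directed graph with two nodes $a_o,b_o$ for every occurrence $o$ of a literal, and with two tracks.

The first track has nodes $v_0,\dots,v_k$. For each of the two literals of variable $i$, it has a path from $v_{i-1}$ to $v_i$ that visits $a_o$ and then $b_o$ for each occurrence $o$ of that literal in turn. Let $e_o$ be the arc of this path entering $a_o$. The second track has nodes $z_0,\dots,z_m$ and a path $z_{\ell-1}\to b_o\to a_o\to z_\ell$ for each occurrence $o$ in clause $\ell$. The arcs $a_o\to b_o$ and $b_o\to a_o$ have gain $2$, and the arcs $e_o$ and $a_o\to z_\ell$ have gain $-2$. We add a forward link $v_k\to z_0$ of gain $-1$ and a return link $z_m\to v_0$ of gain $2$. All other gains are zero.

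Call the cycles $a_o\to b_o\to a_o$ \textit{short}, and consider any other simple cycle. Its two arcs at a node $a_o$ have total gain $0$ if it stays on one track there, and $-4$ if it switches from the first track to the second. Each track is acyclic, so the cycle must pass from the first track to the second, either in this way or by the forward link. If its gain is nonnegative, it therefore uses both links and switches at no $a_o$. It then changes tracks only once in each direction, so it runs along the whole first track and then the whole second track. Setting to false the literals it uses on the first track satisfies every clause. Conversely, a satisfying assignment gives such a cycle, of gain $1$.

The program has a variable $x_e$ for each arc and maximizes the gain, subject to flow conservation and inflow at most $1$ at each node. It also has variables $u_o$ with
\[
2u_o=x_{e_o}+x_{a_o\to b_o}.
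\]
The bounds $0\le u_o\le1$ are implied, so the relaxation is an affine copy of a network flow polytope. Its vertices correspond to families of node-disjoint cycles. A family containing a short cycle has some $u_o=\frac12$, whereas the cycle of a satisfying assignment is integral.

So the optimal value is positive if the formula is satisfiable, and otherwise $0$ is the unique optimal solution. Each constraint involves only variables at a single node, counting $u_o$ as being at $a_o$. A nonzero vertex with connected support is therefore a single cycle. For an unsatisfiable formula, the confounding ones are exactly the short cycles.

(b) Take a connected graph and an integer $K\ge1$, and ask whether there is a cut with at least $K$ edges. Use the labels $0,1,*$. An edge earns $1$ if its labels are $0$ and $1$, pays a penalty $P$ if exactly one of its labels is $*$, and earns $0$ otherwise. One chosen node earns $K-\frac12$ for the label $*$.

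The local polytope consists of node distributions $\mu_i$ and edge distributions $\mu_{ij}$ with consistent marginals. Its vertices have polynomial bit length. We can thus choose $P$, of polynomial bit length, so that every vertex with positive mass on a penalized pair has negative value. The optimal value is at least $K$ on yes-instances, and on no-instances the all-$*$ configuration is the unique optimum.

At a confounding vertex $\mu$ no penalized pair has mass. By connectivity, all $\mu_i(*)$ and $\mu_{ij}(*,*)$ then equal one number $\lambda<1$. If $\lambda>0$, then $\mu$ is a proper convex combination of the all-$*$ configuration and a feasible point that uses only the labels $0,1$. So $\lambda=0$. On no-instances, every confounding vertex thus contradicts the optimum in the integral coordinates $\mu_i(*)$, and the count is zero.
\end{proof}

\section{Confounding Neighbors in the Local Polytope}

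We return to binary pairwise models and count only the $A$ confounding clusters whose vertices are adjacent to $x^*$. We assume $n\ge2$.

\begin{theorem}\label{neighbors}
There is an algorithm that, without knowing $A$, finds $x^*$ with $n^{O(\log(A+2))}$ calls to an LP solver. Its running time is polynomial in this bound and the input size.
\end{theorem}

We do not know whether the dependence on $A$ can be made polynomial.

A point $u$ \textit{satisfies} an edge $ij$ if $u_i=\sigma_{ij}u_j\ne0$. The \textit{$u$-components} of a set of nodes are its connected components in the graph of edges satisfied by $u$. Algorithm \ref{alg-nb} learns consequences of fixing a few nodes, one such component at a time.

To check a proposed consequence, it uses a model with worst-case boundary values, as in \cite{swoboda}. Let $r=\LP(p)$, let $D\subseteq Z(r)$, and let $u\in\{\pm1\}^D$. Define $F=F_{p,D,u}$ on $\{-1,0,1\}^D$ as the sum of the terms of $f$ that involve a node of $D$, with two changes. Nodes outside $Z(r)$ take their values from $r$. The term of an edge $ij$ with $i\in D$ and $j\in Z(r)\setminus D$ is replaced by $w_{ij}|y_i+u_i|$. Boundary terms are affine with integer coefficients, so $F$ has the same form as $f$, and Lemma \ref{persist} applies to it. We write $\LP_F$ for its LP solutions.

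\begin{algorithm}[ht]
\begin{algorithmic}
\STATE Input: a binary pairwise model
\STATE
\STATE def $\Test(p,D,u)$:
\STATE\ind $F\gets F_{p,D,u}$, and start with no recorded sets
\STATE\ind run $\Visit(D)$, and pass if no step fails
\STATE
\STATE def $\Visit(S)$:
\STATE\ind $v\gets\LP_F(u\setminus S)$, and fail unless $v\preceq u$
\STATE\ind for each $u$-component $K$ of $Z(v)$ that is not yet recorded:
\STATE\ind\ind record $K$, and fail if more than $2^t$ sets are recorded
\STATE\ind\ind fail if negating $u$ on $K$ lowers $F$
\STATE\ind\ind for $j\in K$: $\Visit(K\setminus\{j\})$
\STATE
\FOR{$t=0,1,2,\dots$}
  \STATE $\mathcal P\gets$ all points with at most $t+1$ nonzero coordinates
  \STATE $I(p)\gets\LP(p)$ for each $p\in\mathcal P$
  \REPEAT
    \FOR{$p,p'\in\mathcal P$ with $p\preceq p'$}
      \STATE fill in the zeros of $I(p')$ from $I(p)$, and let $z\gets I(p')$
      \FOR{each $z$-component $D$ of $Z(\LP(p))\setminus Z(z)$}
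        \STATE if $\Test(p,D,z_D)$ passes, fill in the zeros of $I(p)$ on $D$ from $z$
      \ENDFOR
    \ENDFOR
  \UNTIL{no $I(p)$ changes}
  \STATE if $I(0)$ is integral, return it
\ENDFOR
\end{algorithmic}
\caption{Probing with Few Confounding Neighbors}
\label{alg-nb}
\end{algorithm}

\subsection{Proof of Theorem \ref{neighbors}}

For $T\subseteq V$, let $p_T$ equal $x^*$ on $T$ and zero elsewhere, and let $Z_T=Z(\LP(p_T))$. By Lemma \ref{persist}, $\LP(p_T)=x^*\setminus Z_T$, and $Z_{T'}\subseteq Z_T$ whenever $T\subseteq T'$. Let $\mathcal K$ be the family of all $x^*$-components of all the sets $Z_T$. The theorem rests on three lemmas.

\begin{lemma}\label{adjacent}
$|\mathcal K|\le A$.
\end{lemma}

\begin{lemma}\label{small}
Every $x^*$-component of $Z_T$ is an $x^*$-component of $Z_{T_0}$ for some $T_0\subseteq T$ with $|T_0|\le\log_2A$.
\end{lemma}

\begin{lemma}\label{test}
If $\Test(p_T,D,u)$ passes, then $u=x_D^*$. Conversely, if $2^t\ge A$ and $D$ is an $x^*$-component of $Z_T$, then $\Test(p_T,D,x_D^*)$ passes.
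\end{lemma}

\begin{proof}[Proof of Theorem \ref{neighbors}]
The relation $I(p_T)\preceq x^*$ holds initially for all $p_T\in\mathcal P$. Both kinds of update preserve it, the second by Lemma \ref{test}. So any returned point is $x^*$.

Let $2^t\ge A$, and consider the values of $I$ once they stop changing. We show by induction on $|D|$ that if $|T|\le t+1$ and $D$ is an $x^*$-component of $Z_T$, then $I(p_T)$ has no zeros in $D$.

Take $T_0$ from Lemma \ref{small}, pick $i\in D$, and let $T_1=T_0\cup\{i\}$. Then $|T_1|\le t+1$ and $Z_{T_1}\subseteq Z_{T_0}\setminus\{i\}$. Every $x^*$-component of $Z_{T_1}$ that meets $D$ is thus a proper subset of $D$. By induction and the initialization, $I(p_{T_1})$ equals $x^*$ on all of $D$. So for the pair $(p_{T_0},p_{T_1})$ the algorithm runs $\Test(p_{T_0},D,x^*_D)$, which passes. The values on $D$ are copied to $I(p_{T_0})$ and from there to $I(p_T)$. This completes the induction. Taking $T=\emptyset$ shows that $I(0)$ is integral.

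For the cost, $|\mathcal P|\le(2n+1)^{t+1}$, each pass but the last fills in one of at most $n|\mathcal P|$ zeros, and each test makes at most $1+n2^t$ calls to $\LP_F$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{adjacent}]
Put $g(S)=f(x^*\setminus S)-f(x^*)$. An edge satisfied by $x^*$ contributes $w_{ij}$ to $g(S)$ if exactly one of its endpoints is in $S$, and zero otherwise. Any other edge contributes $-w_{ij}$ for each endpoint in $S$. Hence $g$ is additive over disjoint sets that no satisfied edge joins. The set $Z_T$ uniquely minimizes $g$ among subsets of $V\setminus T$. So each of its $x^*$-components $D$ uniquely minimizes $g$ among subsets of $D$. In particular $g(D)<g(\emptyset)=0$, and $D$ is a confounding cluster by Lemma \ref{vertex}.

It remains to show that $q^D$ is adjacent to $x^*$. Complementing a variable is an affine symmetry of the polytope, so we may assume that $x^*$ is all ones. The satisfied edges are then those with $W_{ij}>0$. Both $q^D$ and $x^*$ lie on the face given by
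\[
q_i=1\ \ (i\notin D),\qquad q_{ij}=q_i+q_j-1\ \ (W_{ij}<0),\qquad q_{ij}=q_i\ \ (W_{ij}>0,\ i\in D).
\]
On this face $q_i$ is constant over $D$, because satisfied edges connect $D$, and this constant determines all coordinates. So the face is an edge of the polytope.
\end{proof}

\begin{proof}[Proof of Lemma \ref{small}]
Let $D$ be the component and fix $i\in D$. For $U\subseteq T$, let $K(U)$ be the $x^*$-component of $Z_U$ containing $i$. It can only shrink as $U$ grows.

Suppose $U\subseteq U'\subseteq T$ and $K(U)\cap U'=\emptyset$. We claim that $K(U')=K(U)$. Indeed $Z_{U'}\subseteq Z_U$, so by the additivity and minimality noted in the previous proof, adding $K(U)$ to $Z_{U'}$ does not increase $g$. Uniqueness gives $K(U)\subseteq Z_{U'}$, as claimed.

Choose $T_0\subseteq T$ minimal with $K(T_0)=D$. By the claim and minimality, $j\in K(T_0\setminus\{j\})$ for every $j\in T_0$. Therefore $K(U)\cap T_0=T_0\setminus U$ for every $U\subseteq T_0$. These $2^{|T_0|}$ members of $\mathcal K$ are distinct, and Lemma \ref{adjacent} applies.
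\end{proof}

\begin{proof}[Proof of Lemma \ref{test}]
Suppose the test passes. Call $X\subseteq D$ \textit{improving} if negating $u$ on $X$ lowers $F$. An unsatisfied edge changes $F$ by $-2w_{ij}$ when one endpoint is negated, and by $0$ when both are. So the change caused by $X$ is at least the sum of the changes caused by its $u$-components. Every improving set thus has an improving $u$-component.

Assume that an improving set exists, and let $S$ be a smallest visited set containing one. Let $x$ be the best integral extension of $u\setminus S$ for $F$, and let $v=\LP_F(u\setminus S)$. We have $v\preceq x$ by Lemma \ref{persist}(a), and $v\preceq u$ because the test passed. So the improving set $\{i:x_i\ne u_i\}$ lies in $Z(v)$. One of its improving $u$-components $X$ lies in a recorded set $K\subseteq S$. The test checked that $K$ is not improving, so $X\subseteq K\setminus\{j\}$ for some $j\in K$. This smaller set was also visited, a contradiction.

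Hence $u$ is the best integral point for $F$. Now $x^*\succeq\LP(p_T)$, and overwriting $x_D^*$ by $u$ changes $f$ by at most $F(u)-F(x_D^*)\le0$. To see this, consider a replaced edge $ij$ with $i\in D$. If $x_i^*=u_i$, neither its original term nor its replacement changes. Otherwise the original term rises by at most $2w_{ij}$ and the replacement by exactly $2w_{ij}$. Since $x^*$ is the unique best integral point for $f$, we get $u=x_D^*$.

Conversely, let $D$ be an $x^*$-component of $Z_T$ and let $u=x_D^*$. No edge from $D$ to $Z_T\setminus D$ is satisfied by $x^*$. So, up to a constant, $F$ is $f$ with all nodes outside $D$ set to $x^*$. No set is improving. Each $v$ computed by the test is the restriction of $\LP(p_{V\setminus S})$ to $D$, so $v\preceq u$ and every recorded set lies in $\mathcal K$. By Lemma \ref{adjacent}, at most $A\le2^t$ sets are recorded.
\end{proof}

\section{Examples}\label{examples}

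We compare $N$ and $M$ on two families, both given in the form \eqref{energy} before scaling. The first shows that $M$ is exponential even for a simple random model with strong node weights.

\begin{theorem}\label{random}
Let $G$ have maximum degree $\Delta\ge2$, let all $w_{ij}=1$, and draw the $\sigma_{ij}\in\{\pm1\}$ and $h_i\in[-R,R]$ uniformly and independently, for a constant $R\ge45\Delta^2$. Then $\mathbb EN\le n$. If $G$ is a square grid, then $M=2^{\Omega(n)}$ with probability tending to $1$.
\end{theorem}

\begin{proof}
Negating $x_i^*$ cannot lower $f_0$, so $h_ix_i^*\ge-\Delta$, and hence $h_ix_i^*\ge|h_i|-2\Delta$. Setting one node to zero changes the edge terms by at most $\Delta$. Thus
\[
f_0(x^*\setminus D)-f_0(x^*)\ge\sum_{i\in D}(|h_i|-3\Delta).
\]
For $|D|=k$, the right side is nonpositive with probability at most $(3\Delta k/R)^k/k!\le(3e\Delta/R)^k$. By a standard count there are at most $n(e\Delta)^k$ connected sets of size $k$. So $\mathbb EN\le n\sum_{k\ge1}2^{-k}=n$.

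On the grid, take $\Omega(n)$ disjoint $4\times4$ boxes. Call a box \textit{good} if its central 4-cycle $C$ is frustrated, every $j\in\partial C$ has $h_j>4$, and every $i\in C$ has $|h_i+\sum_j\sigma_{ij}|\le\frac14$, where the sum is over the neighbors of $i$ in $\partial C$. Boxes are good independently with a positive constant probability, so $\Omega(n)$ of them are good with probability tending to $1$.

In a good box, $x^*=1$ on $\partial C$. Setting $C$ to zero saves at least $2$ on the edges of the cycle and loses at most $1$ on the other terms. Every nonempty set of good boxes therefore gives a different confounding vertex.
\end{proof}

The clusters of that model are small, so it can also be solved by splitting the root LP solution into pieces and searching each one exhaustively. In our second family this preprocessing does nothing.

\begin{theorem}\label{separation}
For every $m\ge1$ and odd $k\ge3$, there is a model on a connected graph with $n=2mk$ nodes for which $N\le2m2^k$ and the following hold.
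\begin{itemize}
\item[(a)] The unique LP solution is fractional at every node, and the treewidth is at least $n/2$.
\item[(b)] $M\ge2^m-1$, and every branch-and-bound tree that proves optimality by fixing coordinates of \eqref{lp} has at least $2^m$ leaves.
\item[(c)] The Sherali--Adams relaxation with consistent marginals on all sets of $k-1$ nodes is not tight.
\end{itemize}
\end{theorem}

Taking $k$ to be the largest odd integer at most $\log_2m$ gives $N\le n^2$ and $m=\Omega(n/\log n)$. Algorithm \ref{alg-main} then needs $O(n^3)$ LP calls.

\begin{proof}
Divide the nodes into blocks $B_1,\dots,B_{2m}$ of size $k$, and fix $\tau\in\{\pm1\}^V$ with sum $1$ on each block. Let $Q$ be the set of pairs $(i,j)$ such that $i\in B_\ell$ for some $\ell>m$ and $j$ lies in an earlier block. Put
\[
f_0(y)=\sum_{\ell}\sum_{\{i,j\}\subseteq B_\ell}|\tau_iy_i+\tau_jy_j|
+n^2\sum_{(i,j)\in Q}\big(|y_i-y_j|-y_i+y_j\big)-\frac1{2n}\sum_iy_i .
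\]
The term of a pair in $Q$ equals $2n^2\max\{0,y_j-y_i\}$. At an integral point, a block costs
\[
\binom k2+\frac12\Big(\Big(\sum_{i\in B_\ell}\tau_iy_i\Big)^2-k\Big)\ \ge\ \gamma:=\frac{(k-1)^2}2\ \ge\ 2,
\]
with equality if $y$ is constant on the block. So the unique MAP configuration is all ones, and $f_0(x^*)=2m\gamma-\frac12<n^2$.

A confounding cluster cannot contain $i$ and omit $j$ for a pair $(i,j)\in Q$. It is therefore either a subset of one of the first $m$ blocks, or a nonempty subset of a later block together with all earlier blocks. This gives $N\le2m2^k$.

(a) Every triangle in a block is frustrated, so a block costs at least $1$ at any point that is nonzero on it. Hence $f_0(y)\ge\frac12>f_0(0)$ for all points $y\ne0$. The last $m+1$ blocks form a clique.

(b) Setting any nonempty collection of the first $m$ blocks of $x^*$ to zero gives a confounding vertex. For the tree we adapt the argument for disjoint triangles. Consider the $2^m$ configurations that are constant on each of the first $m$ blocks and equal $1$ elsewhere. Each has value at most $f_0(x^*)+\frac12$. Suppose two of them lie in one leaf and differ on a block $B$. They differ in every coordinate $q_i$ and $q_{ij}$ with $i\in B$, so the leaf fixes none of these. Setting $B$ to zero in either configuration then gives a point of the leaf with value at most $f_0(x^*)+\frac12+\frac14-\gamma<f_0(x^*)$. So the leaf cannot be pruned.

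(c) Set all nodes outside $B_1$ to $1$. On each set of $k-1$ nodes of $B_1$, let $(\tau_iy_i)$ be a uniformly random sign vector with sum zero. These distributions are consistent by symmetry, with means $0$ and pairwise correlations $-1/(k-2)$. The expected cost of $B_1$ is
\[
\binom k2\Big(1-\frac1{k-2}\Big)=\gamma-\frac{k-1}{k-2}<\gamma-1 .
\]
The terms of $Q$ stay zero and the last term rises by at most $\frac14$. The total is less than $f_0(x^*)$.
\end{proof}

\end{document}
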